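# Degree and Length: The Exact Capacity of the Polynomial Mixer

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polynomial Mixer (PoM) summarizes a sequence by a sum of polynomials of degree $k$, and its universality rests on $k$ being large enough. We determine how large, in the setting of the original analysis: one mixer, a linear activation and learned positional encodings. For tokens in $\mathbb R^d$ and $k\neq2$, contextual mapping and universal approximation are possible exactly up to length $1+\lfloor(\binom{d+k}{k}-1)/d\rfloor$. For $k=2$ they stop at three tokens, whatever the width. The main step is an analogue of the Alexander–Hirschowitz theorem for gradients: in every degree other than two, prescribing gradients at general points imposes the expected number of conditions, with no sporadic exceptions. Without positional encodings, the same threshold holds for almost every input, to within two tokens.

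## 1. Introduction

> *What I tell you three times is true.*
> Lewis Carroll, *The Hunting of the Snark*

Picard et al. [1] replace self-attention by a layer in which all tokens write to, and read from, one shared state. The state is a sum over tokens of polynomials of degree $k$. They argue that some degree makes this layer a contextual mapping in the sense of Yun et al. [2], so that each token can identify both itself and its context. They do not bound the degree. They find $k=2$ adequate in experiments and suggest that longer sequences may need more.

We ask how many tokens a given degree can handle. Classical power sums handle $k+1$. Counting coefficients allows far more, but the count could be misleading: for the closely related problem of double points, it fails for quadrics and in four further cases [9].

We show that the count is exact in every degree but two. At width $d=768$, degree two handles 3 tokens and degree three handles 99,074. Our contributions are:

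- We find exactly which lengths, degrees and state sizes make one mixer contextual. The same condition characterizes universality in every $L^p$ norm.
- We solve the underlying problem of gradient interpolation at general points, in all dimensions and degrees.
- We prove that a general equal-weight point set is determined by its moments, to within two points of the parameter count.

## 2. Related Work

**Injective Sum Pooling.** Power sums of degree at most $n$ determine a multiset of $n$ points. This underlies universality proofs for set networks and efficient transformers [3, 4, 5]. Later work reduces the number of features while keeping degree $n$ [6], or uses non-polynomial activations [7]. Lower bounds on the number of features are familiar [7, 8]. The condition on the state size in our main theorem is of that kind, and the new part is the condition on the degree.

**Interpolation at General Points.** Alexander and Hirschowitz [9] determined when values and gradients can be prescribed together at general points. Brambilla and Ottaviani [11] allow only some of the derivatives to be prescribed, but always prescribe the value. These theorems spend $d+1$ conditions on a point with a full gradient, whereas we must spend only $d$. For $d=2$, polynomials with prescribed critical points are studied in [12].

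Our proof uses [9] and specializes points in the manner of its Horace method. Inducting on cubics through a subspace of higher codimension is an idea of [10], where the codimension is three and the initial cases are checked by computer. We use codimension two and need no computer.

**Identifiability from Moments.** For points with free weights, generic identifiability is settled in [13], and [14] derives identifiability from non-defectivity for secant varieties. These results apply up to about $\binom{d+k}{k}/(d+1)$ points. For equal weights we reach about $\binom{d+k}{k}/d$. Our argument uses self-adjoint projections, a standard device for the uniqueness of orthogonal decompositions [15].

## 3. Method

We define the model (Sec. 3.1), determine its capacity (Sec. 3.2), remove the positional encoding (Sec. 3.3), and compare with earlier bounds (Sec. 3.4).

### 3.1. Contextual Mixers

Let $X=(x_1,\dots,x_n)\in[0,1]^{d\times n}$. A learned positional encoding $E=(e_1,\dots,e_n)$ gives tokens $z_i=x_i+e_i$. As in the appendix of [1], the activation is linear, so the state is
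$$H=\sum_{i=1}^n\sum_{j=1}^k\alpha_j\odot(W_hz_i)^j\in\mathbb R^D,$$
with $W_h\in\mathbb R^{D\times d}$, $\alpha_j\in\mathbb R^D$ and entrywise powers. Token $i$ holds $z_i$ and receives $\sigma(W_sz_i)\odot H$. The sigmoid never vanishes, so this is the same information as $(z_i,H)$.

**Contextual Mapping.** The mixer is *contextual* if $(X,i)\mapsto(z_i,H)$ is injective. We read the state before it is projected back to $d$ coordinates. Some widening is unavoidable, since no continuous map $[0,1]^{d\times n}\to\mathbb R^d$ is injective for $n\ge2$.

**One-Mixer Polymorphers.** These are the maps whose $i$-th output is $\mathrm{FF}(z_i,\sigma(W_sz_i)\odot H)$, where FF is a ReLU network of any size.

**Notation.** Let $V=V_{d,k}$ be the space of complex polynomials of degree at most $k$ in $d$ variables with no constant term. Put
$$\nu=\dim V=\binom{d+k}{k}-1,\qquad N(d,k)=\begin{cases}3,&k=2,\\ 1+\lfloor\nu/d\rfloor,&k\ne2.\end{cases}$$
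A property holds for *general* parameters if it holds outside a proper algebraic subset. It then holds for almost all real parameters.

### 3.2. Theoretical Analysis

We begin by showing that a polynomial state of deficient rank forces an error bounded away from zero, uniformly in its coefficients.

**Proposition 1 (Rank obstruction).** *Let $f(x)=\sum_{j=1}^M\exp(x_j)$. There is $c=c(M,k)>0$ with the following property. If $G:\mathbb R^M\to\mathbb R^D$ is polynomial of degree at most $k$ and its Jacobian has rank less than $M$ everywhere, then $\|f-g\circ G\|_{L^1([0,1]^M)}\ge c$ for every continuous $g$.*

*Proof.* Take a maximal set of components of $G$ with generically independent gradients. Add coordinate functions to obtain $M-1$ polynomials with generically independent gradients. The signed maximal minors of their Jacobian form a nonzero polynomial vector field $\xi$ of degree at most $Mk$. It satisfies $\xi\cdot\nabla G=0$, and $\operatorname{div}\xi=0$ by equality of mixed partials. Scale $\xi$ so that its coefficient vector has norm one.

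Put $\chi=\prod_jx_j(1-x_j)$ and $\psi=\xi\cdot\nabla(\chi\,\xi\cdot\nabla f)$. Integration by parts gives
$$\int(g\circ G)\,\psi=0,\qquad\int f\psi=-\int\chi\,(\xi\cdot\nabla f)^2.$$
The first identity holds for smooth $g$, and then for continuous $g$ by uniform approximation. Hence
$$\|f-g\circ G\|_1\,\|\psi\|_\infty\ge\int\chi\,(\xi\cdot\nabla f)^2.$$
The right side is positive, because the $\exp(x_j)$ are linearly independent over the polynomials. As $\xi$ ranges over a compact sphere, the right side is bounded below and $\|\psi\|_\infty$ is bounded above. ∎

**Theorem 2 (Exact capacity).** *Let $n\ge2$ and $1\le p\le\infty$. For a given degree $k$ and state size $D$, the following are equivalent.*

1. *Some mixer is contextual for some positional encoding.*
2. *One-mixer Polymorphers approximate every continuous map $[0,1]^{d\times n}\to\mathbb R^{d\times n}$ arbitrarily well in $L^p$.*
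3. *$n\le N(d,k)$ and $D\ge(n-1)d$.*

A token must recover the other $n-1$ tokens from sums $\sum_jP(z_j)$. The Jacobian of these sums consists of the gradients $\nabla P(z_j)$, which leads to the following result.

**Theorem 3 (Gradient interpolation).** *For general $e_1,\dots,e_n\in\mathbb C^d$, the map*
$$V\to(\mathbb C^d)^n,\qquad P\mapsto(\nabla P(e_1),\dots,\nabla P(e_n))$$
*has rank $\min(nd,\nu)$, except exactly when $k=2$ and $3\le n\le d$. In particular, it is onto if and only if $n\le N(d,k)-1$.*

*If $k\ge3$, $n\ge2$ and $(n+2)d\le\nu$, the map stays onto after appending $\nabla^2P(e_1)\xi$ and $\nabla^2P(e_2)\eta$, for general $\xi,\eta\in\mathbb C^d$.*

Theorem 3 is proved in the appendix.

*Proof of Theorem 2.* (3)⇒(1). Take a general real $E$ and fix $i$. Powers of real linear forms span $V$. By Theorem 3, some choice of $W_h$ and $\alpha$ therefore gives the Jacobian of $H$ in $(z_j)_{j\ne i}$ rank $(n-1)d$ at $E$. This is a Zariski-open condition, so one choice works for all $i$.

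By the inverse function theorem there is $\varepsilon>0$ such that, for each $i$, the contribution of the tokens $j\neq i$ to $H$ is injective on $\prod_{j\ne i}(e_j+[0,\varepsilon]^d)$. We may also take these cubes to be disjoint. Replace $W_h$ by $\varepsilon W_h$ and $E$ by $E/\varepsilon$. Now $z_i$ determines $i$ and $x_i$. Subtracting its contribution from $H$ determines the other tokens.

(1)⇒(2). A continuous injection of a compact space is a homeomorphism onto its image. So the $i$-th column of the target is one continuous function of $(z_i,H)$, the same for all $i$. Take $W_s=0$ and approximate this function uniformly by a ReLU network [16].

(2)⇒(3). Suppose (3) fails, and put $M=(n-1)d$. For all parameters, the contribution $G(x_2,\dots,x_n)$ to $H$ has Jacobian rank less than $M$ everywhere, by Theorem 3 or because $D<M$. For fixed $x_1$, the first output is a continuous function of $G$. Take a target whose first entry is $f(x_2,\dots,x_n)$, apply Proposition 1 and integrate over $x_1$. The error is at least $c$ in $L^1$, and hence in $L^p$. ∎

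### 3.3. Mixers without Positional Encoding

When $E=0$, a token can at best recover the multiset of tokens. Recovery for *all* inputs requires $n\le k+1$. To see this, place $k+1$ other tokens on a line at the simple real roots of a polynomial of degree $k+1$. Perturbing its constant coefficient moves them without changing their moments of degree at most $k$.

For typical inputs, almost the whole capacity survives.

**Theorem 4 (Generic recovery).** *Let $k\ge3$. If $(m+2)d\le\nu$, a general $e\in(\mathbb C^d)^m$ is determined up to order by the sums $\sum_iP(e_i)$, $P\in V$.*

*Consequently, for $E=0$ and $n\le N(d,k)-2$, there is a mixer with $D=\nu$ for which $(x_i,H)$ determines the multiset of tokens, for every $i$ and almost every $X$. For $n>N(d,k)$, no mixer of degree $k$ has this property.*

*Proof.* The case $m=1$ is clear, so let $m\ge2$. Define $\Phi(e)\in V^*$ by $\Phi(e)(P)=\sum_iP(e_i)$, and let $Y$ be the closure of the image. By Theorem 3, $\dim Y=md$. The locus where $d\Phi$ is not injective has smaller dimension. So for general $e$, the point $\Phi(e)$ is smooth on $Y$ and lies outside the image of that locus.

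Suppose $\Phi(e')=\Phi(e)$. Then $\Phi$ gives local charts of $Y$ near both $e$ and $e'$, and the tangent space splits in two ways:
$$T=\bigoplus_iT_i=\bigoplus_jT'_j,\qquad T_i=\{P\mapsto\xi\cdot\nabla P(e_i):\xi\in\mathbb C^d\}\cong\mathbb C^d.$$
Each $P\in T^\perp$ is a linear function on $Y$ with a critical point at $\Phi(e)$, so its Hessian is a well-defined bilinear form on $T$. This form is block diagonal for both splittings. Its blocks for the first are the $\nabla^2P(e_i)$.

Let $\pi$ be the projection onto $T'_j$ in the second splitting. It is self-adjoint for all these forms. Writing $\pi_{ab}:T_b\to T_a$ for its blocks in the first splitting, we get
$$(\pi_{21}\xi)\cdot\nabla^2P(e_2)\eta=(\pi_{12}\eta)\cdot\nabla^2P(e_1)\xi\qquad\text{for all }P\in T^\perp.$$
For general $\xi,\eta$, the second part of Theorem 3 says that $(\nabla^2P(e_1)\xi,\nabla^2P(e_2)\eta)$ takes every value as $P$ ranges over $T^\perp$. Hence $\pi_{21}=0$. The same holds for every off-diagonal block.

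So $\pi$ preserves each $T_i$, and $T'_j$ meets some $T_i$ nontrivially. That is, $\xi\cdot\nabla P(e_i)=\xi'\cdot\nabla P(e'_j)$ for all $P\in V$, with $\xi\ne0$. Linear $P$ give $\xi=\xi'$, and quadratic $P$ then give $e_i=e'_j$. The $e'_j$ are distinct because $d\Phi$ is injective at $e'$. Thus $e'$ is a permutation of $e$.

For the mixer, choose a basis of $V$ consisting of powers of real linear forms, and apply this with $m=n-1$. If $n>N(d,k)$, the Jacobian of any mixer in the other $n-1$ tokens has deficient rank. By the constant rank theorem, almost every input then lies on a curve of inputs with the same $(x_i,H)$. ∎

### 3.4. Capacity Analysis

**When is degree two enough?** For a single mixer with linear activation, only when $n\le3$. Quadratic features see the mean and covariance of the other $n-1$ tokens. Both are unchanged by any orthogonal mixing of these tokens that fixes the all-ones vector. From $n=4$ on, these mixings form a group of positive dimension. Theorem 3 shows that higher degrees suffer no such loss.

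**Comparing with Earlier Bounds.** The table gives the longest contextual length guaranteed by each approach. The Alexander–Hirschowitz theorem requires $(n-1)(d+1)\le\nu+1$, outside its exceptions.

| $d$ | $k$ | Power sums | From [9] | Exact capacity |
|---|---|---|---|---|
| 3 | 4 | 5 | 9 | **12** |
| 3 | 25 | 26 | 820 | **1,092** |
| 768 | 2 | 3 | 2 | **3** |
| 768 | 3 | 4 | 98,946 | **99,074** |

**Scope.** These results concern continuous tokens in exact arithmetic, and they do not bound the conditioning of the decoder. A non-polynomial activation [7], or a feed-forward block before the mixer, can remove the restriction on the degree. There is therefore no conflict with the success of the deep degree-two models in [1].

## 4. Conclusion

We determined the longest sequence that one Polynomial Mixer of degree $k$ can contextualize. Counting coefficients gives the answer for every $k\ne2$, so at fixed width the least degree grows like $(d\cdot d!\,n)^{1/d}$. Without positional encodings and for $k\ge3$, almost-everywhere recovery is settled here for all lengths except $N(d,k)-1$ and $N(d,k)$, which we leave open.

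# Appendix

We prove Theorem 3 by setting up two tools (Sec. A), treating cubics by induction on $d$ (Sec. B), and inducting on $k$ (Sec. C). Throughout, we use the fact that rank cannot increase under specialization or limits.

## A. Reductions

**Elementary Cases.** The case $k=1$ is immediate, and $d=1$ is Hermite interpolation for $P'$.

Let $k=2$ and $d\ge2$. Translate so that $e_1=0$, and write $\nabla P(x)=b+Ax$ with $A$ symmetric. The map is onto for $n\le2$. It is not onto for $n\ge3$, because $e_2\cdot Ae_3=e_3\cdot Ae_2$. It is injective exactly when $e_2,\dots,e_n$ span, that is, when $n\ge d+1$. This gives the stated exceptions.

From now on, $d\ge2$ and $k\ge3$.

**Regular Spaces.** A point $e$ imposes the $d$ conditions $\delta_eP=\nabla P(e)$. A *doubled point* $(e,\xi)$ imposes the $2d$ conditions $(\nabla P(e),\nabla^2P(e)\xi)$. A *configuration of size* $n\ge4$ consists of two doubled points and $n-4$ ordinary points.

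A subspace $U\subset V$ is *regular* if, for every $n\ge4$, a general configuration of size $n$ has rank $\min(nd,\dim U)$ on $U$. Regularity is preserved by $GL_d$.

Let $P_j$ denote the homogeneous part of degree $j$. For $a\neq0$, the *point at infinity* $a$ imposes
$$\delta^\infty_aP=\nabla P_k(a)=\lim_{\lambda\to\infty}\lambda^{1-k}\delta_{\lambda a}P.$$
We prove the following statement.

> $R(d,k)$: both $V_{d,k}$ and $\ker\delta_a^\infty$ are regular.

This implies Theorem 3. Its second part is regularity at size $n+2$. Its first part follows for $n\ge4$ because a doubled point is a limit of two ordinary points, through a difference quotient. For $n<4$, discard points, noting that $\nu\ge4d$.

A *limit condition* on $U$ is a limit of maps $A\circ\delta_e|_U$, with $A$ a $d\times d$ matrix and $e\in\mathbb C^d$.

**Lemma 5.** *Let $T:U\to\mathbb C^d$ be a surjective limit condition. If $\ker T$ is regular and has dimension at least $4d$, then $U$ is regular.*

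*Proof.* A general configuration of size 4 is already surjective on $\ker T$. For $n\ge5$, a general configuration of size $n-1$ together with $T$ has rank
$$d+\min((n-1)d,\dim U-d)=\min(nd,\dim U).$$
This rank persists when $T$ is replaced by a nearby $A\circ\delta_e$, and hence by $\delta_e$. ∎

**Lemma 6.** *Assume $R(d,k)$. The following subspaces of $V$ have codimension $s$ and are regular:*

*(a) $\{P:\xi\cdot\nabla P_k(a)=0\text{ for all }\xi\in W\}$, where $W$ is a subspace of dimension $s$ and $a\notin W$;*

*(b) $\{P:P_k(a_1)=\dots=P_k(a_s)=0\}$, where $a_1,\dots,a_s$ are linearly independent.*

*Proof.* The codimensions are clear. Let $K\subset V$ be the kernel of a general configuration of size $n$. By $R(d,k)$,
$$\dim K=(\nu-nd)_+,\qquad\dim(K\cap\ker\delta_a^\infty)=(\nu-d-nd)_+.$$
So $\delta_a^\infty$ has rank $\min(d,\dim K)$ on $K$. It follows that a general $W$ in (a) cuts $K$ down to dimension $(\dim K-s)_+$.

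It also follows that the forms $P_k$, for $P\in K$, span a space of dimension at least $\min(d,\dim K)$. So $s\le d$ general evaluations in (b) cut $K$ down to the same dimension.

In both cases this dimension is $(\nu-s-nd)_+$, as required. Finally, $GL_d$ acts transitively on the data allowed in (a), and on the data allowed in (b). ∎

## B. Cubics

### B.1. Two and Three Variables

Use coordinates $(x,w)$ with $w\in\mathbb C^{d-1}$. The cubics in $V$ that are critical at $(0,0)$ and $(1,0)$ are
$$P=c(2x^3-3x^2)+(x^2-x)\,b\cdot w+(1-x)A(w)+xB(w)+C(w),$$
with $A,B$ quadratic forms and $C$ a cubic form. Doubling these two points in the directions $(1,\omega)$ and $(1,\omega')$ imposes
$$b\cdot\omega=b\cdot\omega'=-6c,\qquad\nabla A(\omega)=b=-\nabla B(\omega').$$

For $d=2$, take $\omega=1$ and $\omega'=-1$. Only the multiples of $w^3$ remain, so the rank is 8, while $\nu=9$. A general point removes $w^3$, and so does the point at infinity $(0,1)$. This proves $R(2,3)$.

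For $d=3$, take $\omega=(1,0)$ and $\omega'=(0,1)$, and add the points at infinity $(0,\omega)$ and $(0,\omega')$. They impose $C=0$, $A(\omega)=B(\omega)$ and $A(\omega')=B(\omega')$. Now $c$ determines $b$, $A$ and $B$. Since $\nu=19$, all 18 conditions are independent, and a further general point removes the last solution. The common kernel of the two points at infinity is therefore regular of dimension 13. Two applications of Lemma 5 give $R(3,3)$.

### B.2. From $d-2$ to $d$

Let $d\ge4$, put $t=d-2$, and assume $R(t,3)$. Define
$$r=\lceil d/3\rceil,\quad\rho=d+2-3r\in\{0,1,2\},\quad q=d-1-r=2r-3+\rho,\quad s=\rho(r-1).$$
Then $r\ge2$ and $0\le s\le q-1$. The index set $Z=\{q,\dots,t\}$ has $r$ elements.

Use coordinates $w=(u,v)$ and $y=(y_1,\dots,y_t)$, and set $y_0=1$. Write
$$P=P^0(y)+\sum_{0\le i\le j\le t}L_{ij}(w)\,y_iy_j+\sum_{j=0}^tB_j(w)\,y_j+C(w).$$
Here $P^0\in V_{t,3}$, and the binary forms $L_{ij}=L_{ji}$, $B_j$ and $C$ have degrees 1, 2 and 3. We impose $q+3$ successive surjective limit conditions and show that the remaining space is regular.

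**Step 1: three points.** The points at infinity $((1,\pm1),0)$ impose $C=0$ and $B_j(1,\pm1)=0$ for $j\ge1$. Next, the point $(\lambda(0,1),0)$ with $\lambda\to\infty$ imposes $\nabla B_0(0,1)=0$ and $B_j(0,1)=0$ for $j\ge1$. Each of the three points imposes $d$ independent conditions. Of the terms of degree at least two in $w$, only $\beta u^2$ remains.

**Step 2: one point.** Let $w_0=(1,-1)$. At $(\lambda w_0,0)$,
$$\partial_uP=2\beta\lambda+O(1),\qquad\partial_vP=\partial_vL_{00},\qquad\partial_{y_j}P=\lambda L_{0j}(w_0)+O(1).$$
The limit imposes the $d$ independent conditions $\beta=0$, $L_{00}\in\mathbb Cu$, and $L_{0j}(w_0)=0$ for $j\ge1$.

**Step 3: $q-1$ points.** Take general $w_1,\dots,w_{q-1}\in\mathbb C^2$, and let $\gamma_i$ be the coefficient of $y_i^3$ in $P^0$. For $i=1,\dots,q-1$ in turn, consider the point with $w=\lambda w_i$, $y_i=\mu$ and all other coordinates zero. Identifying a linear form with its gradient, we have there
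$$\nabla_wP=\mu^2L_{ii}+\mu L_{0i}+L_{00},$$
$$\partial_{y_j}P=\lambda\mu L_{ij}(w_i)+O(\lambda+\mu^2)\qquad(j\ge1,\ j\ne i),$$
$$\partial_{y_i}P-\tfrac{2\lambda}{\mu}\,w_i\cdot\nabla_wP=3\gamma_i\mu^2-\lambda L_{0i}(w_i)+O(\mu+\lambda/\mu).$$
Let $\mu\to\infty$, with $\lambda=\mu^{3/2}$ if $i\le s$ and $\lambda=\mu^3$ if $i>s$. The limit imposes:

- $L_{ii}=0$;
- $L_{ij}(w_i)=0$ for $j\ge1$, $j\ne i$;
- $\gamma_i=0$ if $i\le s$, and $L_{0i}(w_i)=0$ if $i>s$.

These $d$ conditions are independent. Indeed, $L_{ii}$ and $\gamma_i$ were still free, and each other $L_{ij}$ had at most been required to vanish at $w_j$.

The remaining space is $U^0\oplus U^1$, where $U^0=\{P^0:\gamma_1=\dots=\gamma_s=0\}$. Let $\ell_i$ be a nonzero linear form vanishing at $w_i$, with $\ell_0=u+v$. A basis of $U^1$ is
$$uy_jy_l,\ vy_jy_l\ \ (j\le l\text{ in }Z);\qquad\ell_iy_iy_j\ \ (0\le i<q,\ j\in Z);$$
$$\ell_0y_0y_i\ \ (1\le i\le s);\qquad uy_0^2.$$
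Its dimension is $\kappa=r(r+1)+qr+s+1=rd+s+1\ge9$.

**Step 4: the remaining configuration.** Place a configuration of size $n$, including its two directions, generally inside $\{w=0\}$. For $P=P^0+uF(y)+vG(y)$ we have $\nabla P(0,y)=(F,G,\nabla P^0)$, so the conditions split between $U^0$ and $U^1$. On $U^0$ their rank is $\min(nt,\dim U^0)$, by Lemma 6(b).

*Claim. On $U^1$ their rank is $\min(2n,\kappa)$.*

The same $n$ functionals are applied to $F$ and to $G$: the values at the points, and one directional derivative at each doubled point. On any space of scalar polynomials, general functionals of this kind have maximal rank. For a doubled point, this holds because the ratio of two independent polynomials is nonconstant.

Regard $F$ and $G$ as quadratic forms in $y_0,\dots,y_t$. By homogeneity and Euler's identity, we may specialize points and directions anywhere in $\mathbb C^{t+1}$. It suffices to treat $n=\lfloor\kappa/2\rfloor$ and $n=\lceil\kappa/2\rceil$. Put
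$$\mathcal M=\langle y_jy_l:j,l\in Z\rangle,\qquad\mathcal C=y_0\langle y_i:1\le i\le s\text{ or }i\in Z\rangle,\qquad z=\dim\mathcal C=r+s.$$

If $q=1$, then $d=4$ and
$$U^1=u(\mathcal M\oplus\mathbb Cy_0^2)\oplus(u+v)(\mathcal M\oplus\mathcal C).$$
The rank is $\min(n,4)+\min(n,5)=\min(2n,9)$, as claimed.

Let $q\ge2$. The displayed basis depends polynomially on the $\ell_i$, so we may specialize $\ell_1,\dots,\ell_{q-1}$ to alternate between $u$ and $v$. Then
$$U^1=u(\mathcal A\oplus\mathbb Cy_0^2)\oplus v\mathcal B\oplus(u+v)\mathcal C,$$
where $\mathcal A$ and $\mathcal B$ do not involve $y_0$ and $\mathcal A\cap\mathcal B=\mathcal M$. Their dimensions sum to $2\dim\mathcal M+r(q-1)$. They differ by $r$ if $\rho=1$ and are equal otherwise. We have
$$\dim\mathcal M\ \le\ \frac\kappa2-z=\frac{\dim\mathcal A+\dim\mathcal B+1-z}{2}\ \le\ \min(\dim\mathcal A,\dim\mathcal B).$$
The first inequality is $r(q-2)\ge s-1$, which follows from $s\le q-1$. The second is $|\dim\mathcal A-\dim\mathcal B|+1\le r+s$, which holds because $s\ge1$ when $\rho=1$. The same bounds then hold for the integer $n-z$.

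Take $n-z$ of the functionals general on $\{y_0=0\}$, and the other $z$ general. Both numbers are at least two, so each group can contain one doubled point. Consider an element $uf+vg+(u+v)h$ of $U^1$, for which $F=f+h$ and $G=g+h$.

The first group does not see $h$ or $y_0^2$. It cuts $\mathcal A$ and $\mathcal B$ down to subspaces $\mathcal A'$ and $\mathcal B'$ of codimension $n-z$. These meet only in zero, because $n-z\ge\dim\mathcal M$. So $(f,g)\mapsto f-g$ is injective on $(\mathcal A'\oplus\mathbb Cy_0^2)\times\mathcal B'$, which has dimension $\kappa-2n+z$.

The second group amounts to $z$ conditions on $f-g$ and $z$ conditions on $g+h$. The former leave a space of dimension $(\kappa-2n)_+$. The latter determine $h$ uniquely. This proves the claim.

**Step 5: adding the ranks.** We have $\dim V_{t,3}=t(d^2+2d+3)/6$ and $t=3r+\rho-4$. Hence
$$\frac{\dim U^0}{t}-\frac\kappa2=\frac{\rho d}{6}-\frac s2-\frac st=\frac{\rho(\rho-1)\,d}{6t}.$$
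This lies in $[0,\tfrac12]$, since $\rho=2$ forces $d\ge6$. So no integer lies strictly between $\kappa/2$ and $\dim U^0/t$, and for every $n$,
$$\min(nt,\dim U^0)+\min(2n,\kappa)=\min(nd,\dim U^0+\kappa).$$
Thus $U^0\oplus U^1$ is regular, and its dimension is at least $d\kappa/2\ge4d$. Apply Lemma 5 to the $q+3$ conditions in reverse order. The first one imposed was a point at infinity, so this proves $R(d,3)$. ∎

## C. Higher Degrees

We use the following form of the Alexander–Hirschowitz theorem [9]; see [10, Theorem 1.1 and Sec. 3].

> Let $k\ge4$, and let $S$ be the space of forms of degree $k$ in $d\ge2$ variables. For general $a_1,\dots,a_m$, the conditions $\nabla P(a_i)=0$ have rank $\min(md,\dim S)$ on $S$, unless $k=4$ and $(d,m)\in\{(3,5),(4,9),(5,14)\}$. In those cases the solutions are the multiples of $Q^2$, for a nondegenerate quadratic form $Q$.

**The Inductive Step.** Assume $R(d,k-1)$, and write $V_{d,k}=S\oplus V_{d,k-1}$. Impose general points at infinity for as long as they are surjective. At least one is. We are left with $J\oplus V_{d,k-1}$ for some $J\subset S$. By Lemma 5, it suffices to show that this space is regular. If $J=0$, it is regular by induction.

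Otherwise take a general $a$. Let $W$ be the annihilator of $\{\nabla P(a):P\in J\}$, and let $W'$ be a complement of $W$. Euler's identity gives $a\notin W$. As $\lambda\to\infty$, the point $\lambda a$ yields the surjective limit condition
$$\xi\cdot\nabla P_k(a)=0\quad(\xi\in W'),\qquad\xi\cdot\nabla P_{k-1}(a)=0\quad(\xi\in W).$$
Its kernel is $J'\oplus U$. Here $J'=\{P\in J:\nabla P(a)=0\}$, and $U\subset V_{d,k-1}$ is regular by Lemma 6(a). Also $\dim U\ge\dim V_{d,3}-(d-1)\ge4d$.

The space $J'$ is cut out of $S$ by general points whose conditions are dependent. By the quoted theorem, $J'=0$ unless $k=4$ and $d\in\{3,4,5\}$. Outside these cases, Lemma 5 finishes the proof.

**The Three Quartic Cases.** Here $J'=\mathbb CQ^2$, and we must show that $\mathbb CQ^2\oplus U$ is regular. The dimensions are as follows.

| $d$ | $\dim J$ | $\dim W$ | $\dim U$ |
|---|---|---|---|
| 3 | $15-12=3$ | 1 | 18 |
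| 4 | $35-32=3$ | 2 | 32 |
| 5 | $70-65=5$ | 1 | 54 |

For $d=3,4$, the dimension of $U$ is a multiple of $d$. A general configuration of size $\dim U/d$ is then surjective on $\mathbb CQ^2\oplus U$, with a one-dimensional kernel. One more general point removes that kernel, so the space is regular.

For $d=5$, write $W=\mathbb C\xi_0$. Take a general $a'$ and let $\Lambda=\nabla Q(a')^\perp$. The point $\lambda a'$ gives a limit condition on $\mathbb CQ^2\oplus U$ that consists of the coefficient of $Q^2$ and the functionals $\xi\cdot\nabla P_3(a')$, $\xi\in\Lambda$. Its kernel is
$$U'=\{P\in V_{5,3}:\ \xi_0\cdot\nabla P_3(a)=0,\ \ \xi\cdot\nabla P_3(a')=0\text{ for all }\xi\in\Lambda\}.$$
The lines spanned by $a$, $\xi_0$ and $a'$ are independent. Since $Q$ is nondegenerate and $a'$ is general, $\Lambda$ contains none of them. Such data form a single dense $GL_5$-orbit among all choices of three lines and a hyperplane.

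For the special choice $a'=a$ with $\xi_0\notin\Lambda$, the five conditions defining $U'$ are equivalent to $\delta_a^\infty$. By $R(5,3)$, they are independent and have a regular kernel. These are open rank conditions, so they hold on the dense orbit.

Hence $U'$ is regular of dimension 50, and the limit condition is surjective. By Lemma 5, $\mathbb CQ^2\oplus U$ is regular. This proves $R(d,k)$ for all $d\ge2$ and $k\ge3$, and with it Theorem 3. ∎
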